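# Symmetry in the Convolution of M-convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-convex functions on constant-parity jump systems are closed under convolution. They need not extend to convex functions, however, so a symmetry of the data cannot be exploited by averaging. This paper determines the congruences that a symmetry imposes on the value of a convolution. Let a finite group act on the variables and permute a finite family of integer-valued M-convex functions with bounded domains. If every orbit on the index set of the family has size divisible by $2^j$, where $j\ge1$, then the convolution at the origin, when finite, is divisible by $2^{j-1}$. For the largest such $j$, every multiple of $2^{j-1}$ occurs.

The proof rests on a min-max formula whose dual solution is at once invariant, laminar, and half-integral. The formula also characterizes the group actions under which convolution agrees at the origin with its convex relaxation, and it yields a Jensen inequality in the multiplicities of the functions.

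## 1 Introduction

Jump systems [1] provide a common framework for matroids, delta-matroids, and degree sequences of subgraphs. M-convex functions on constant-parity jump systems [13] are their quantitative counterpart. Kobayashi, Murota, and Tanaka [6] proved that these functions are closed under aggregation, convolution, and transformation by networks. The value of a convolution,

$$
(\square_{k\in K}f_k)(z)=\min\Big\{\sum_{k\in K}f_k(x_k)\ \Big|\ \sum_{k\in K}x_k=z\Big\},
$$

expresses the optimum of weighted matching and of weighted matroid parity, among other problems. We ask what can be said about this value when the functions $f_k$ are permuted by a group.

For M-convex functions on base polyhedra the answer follows from Fenchel-type duality [12]. The optimal integral dual vectors are closed under componentwise maximum, so one of them is invariant. Hence the value at $z=\mathbf 0$ is divisible by the greatest common divisor of the orbit sizes on $K$. On jump systems this duality fails and the domains have holes, as is pointed out in [6]. We show that a precise part of the divisibility survives (see Table 1).

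**Table 1:** Possible finite values at $\mathbf 0$ of invariant convolutions of integer-valued functions. Here $g$ is the greatest common divisor of the orbit sizes on $K$, and $2^j$ is the largest power of two dividing $g$.

| Class | Values | Source |
|---|---|---|
| M-convex on base polyhedra | $g\mathbf Z$ | duality [12] |
| M-convex on jump systems | $2^{j-1}\mathbf Z$ ($\mathbf Z$ if $j=0$) | This paper |

All functions in this paper have bounded effective domains. The first result (Theorem 4) is a min-max formula for the convolution. Its dual variables are a linear function and multipliers for parity inequalities on a laminar family. They can be chosen invariant and, for integer-valued functions, half-integral at the same time. A discrete separation theorem follows (Corollary 5).

The second and main result (Theorems 7 and 8) is the last row of Table 1. It implies, for instance, that the sum of the images of a finite constant-parity jump system under a permutation group of order $2^j$ either contains $\mathbf 0$ or has $\ell_1$-distance at least $2^j$ from it (Corollary 9).

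The third result (Theorem 10) characterizes the actions under which the holes have no effect at the origin. We also show that a convolution with repeated factors satisfies Jensen's inequality on each parity class, jointly in the argument and the multiplicities (Theorem 11). For a single factor this is a recent theorem of Liu [8], which extends a result of Lassota and Ligthart [7].

Parity inequalities go back to Edmonds [3]. Lovász [9] obtained a min-max formula for the distance to a jump system under additional assumptions, and Iwata and Kobayashi [4] treated weighted linear matroid parity. Kazda, Kolmogorov, and Rolínek [5] shrink blossoms in networks of even delta-matroids. The closest result to Theorem 4 is due to Mömke [11, Theorem 10]. He shows that laminar families of parity inequalities certify the optimum when valuated even delta-matroids are placed at the vertices of a graph with 0-1 variables on its edges. Thus the form of our certificate, and its existence in that setting, are not new. The use of symmetry has a model in the Gallai–Edmonds argument for vertex-transitive graphs [10].

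A word on the method is in order. Averaging a certificate over the group makes it invariant, but need not preserve half-integrality or laminarity. We therefore start from a penalty function and lower the penalties one orbit at a time. When they cannot be lowered further, we merge all images of an odd cycle together. The closure theorems of [6] are the only nontrivial input. The argument does not give an efficient algorithm, and jump systems without constant parity are not treated.

## 2 Definitions and Exchange Axioms

Let $V$ be a nonempty finite set. For $x\in\mathbf Z^V$ and $B\subseteq V$ put $x(B)=\sum_{u\in B}x(u)$. Characteristic vectors are written $\chi_u$ and $\chi_B$. For an integer $m$, let $\langle m\rangle\in\{0,1\}$ be its residue modulo 2, and put $m^\pm=\max(\pm m,0)$.

An *$(x,y)$-increment* is a vector $s=\pm\chi_u$ with $\|x+s-y\|_1=\|x-y\|_1-1$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is *M-convex* if it satisfies the following axiom.

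**(M-EXC)** For $x,y\in\operatorname{dom}f$ and an $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

Then $x(V)$ has constant parity on $\operatorname{dom}f$. The *constant-parity jump systems* are the sets whose indicator functions are M-convex (Geelen; see [13]). A set whose points are pairwise at $\ell_1$-distance two is an example.

Let a finite group $\Gamma$ act on $V$ and on a nonempty finite set $K$. It acts on $\mathbf Z^V$ by $(\gamma x)(\gamma u)=x(u)$. A family $(f_k)_{k\in K}$ is *invariant* if $f_{\gamma k}(\gamma x)=f_k(x)$ for all $\gamma,k,x$. The stabilizer of a point $w$ is denoted by $\Gamma_w$. A family of sets is *laminar* if any two members are disjoint or nested.

## 3 Basic Operations

The *aggregation* of $f$ with respect to a partition of $V$ is the minimum of $f$ subject to prescribed sums on the blocks.

**Theorem 1** ([6]). *M-convexity is preserved by translation, inversion of coordinates, direct sum, addition of a separable convex function, aggregation, and convolution, provided that the result has a nonempty domain and does not take the value $-\infty$.*

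For $B\subseteq V$, the *parity reduction* of $f$ is
$$
(f/B)(y,b)=\min\{f(y,w)\mid w\in\mathbf Z^B,\ \langle w(B)\rangle=b\}\qquad(y\in\mathbf Z^{V\setminus B},\ b\in\mathbf Z).
$$
The 0-1 case of the next lemma appears in [11, Lemma 9].

**Lemma 2.** *If $f$ is M-convex, then so is $f/B$.*

*Proof.* Aggregate $B$ into one coordinate $b$, convolve with the indicator function of $\{\mathbf 0\}\times2\mathbf Z$, and restrict $b$ to $\{0,1\}$. □

Partial minimization gives the weaker exchange property studied in [14].

**Lemma 3.** *Let $f$ be M-convex, $A\subseteq V$, and $c\in\mathbf R$. Put*
$$h(y)=\min_w f(y,w)+c\langle y(A)\rangle\qquad(y\in\mathbf Z^A).$$
*For $y,y'\in\operatorname{dom}h$ and a $(y,y')$-increment $s$, there is $t$, either $\mathbf 0$ or a $(y+s,y')$-increment, such that $h(y)+h(y')\ge h(y+s+t)+h(y'-s-t)$.*

*Proof.* On the domain of $f/(V\setminus A)$, either $\langle y(A)\rangle=b$ throughout or $\langle y(A)\rangle=1-b$ throughout. So $h$ is this function plus an affine function of $b$, with the coordinate $b$ suppressed. Apply (M-EXC), and put $t=\mathbf 0$ if the second increment is in the coordinate $b$. □

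## 4 An Invariant Min-Max Formula

Fix an invariant family $(f_k)_{k\in K}$ of M-convex functions and an invariant vector $z\in\mathbf Z^V$. Put $\mathrm{val}=(\square_kf_k)(z)$.

A *configuration* is a tuple $X=(x_k)_{k\in K}$ with $x_k\in\operatorname{dom}f_k$. Define
$$\sigma_u(X)=\sum_kx_k(u)-z(u),\qquad \sigma_B=\sum_{u\in B}\sigma_u,$$
and call $X$ *feasible* if all $\sigma_u(X)$ vanish.

An *odd pair* $(B,T)$ consists of a nonempty set $B\subseteq V$ and a set $T\subseteq K$ such that $|T|+z(B)$ is odd. Put
$$
d_{B,T}(X)=\sum_{k\in K}\langle x_k(B)+\chi_T(k)\rangle .
$$
Then $d_{B,T}\equiv\sigma_B+1\pmod 2$, so $d_{B,T}(X)\ge1$ for every feasible $X$.

A *certificate* $(p,\eta)$ consists of $p\in\mathbf R^V$ and nonnegative numbers $\eta(B,T)$ indexed by the odd pairs. Its *value* is
$$
D(p,\eta)=\min_X\Big\{\sum_kf_k(x_k)+\sum_up(u)\sigma_u(X)+\sum_{(B,T)}\eta(B,T)\big(1-d_{B,T}(X)\big)\Big\},
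$$
where $X$ ranges over all configurations. Clearly $D(p,\eta)\le\mathrm{val}$. The minimization separates over $k$:
$$
D(p,\eta)=\sum_k\mu_k-p\cdot z+\sum_{(B,T)}\eta(B,T),\tag{1}
$$
$$
\mu_k=\min_x\Big\{f_k(x)+p\cdot x-\sum_{(B,T)}\eta(B,T)\langle x(B)+\chi_T(k)\rangle\Big\}.
$$

**Theorem 4.** *Let $(f_k)$ be an invariant family of M-convex functions with bounded domains, and let $z$ be invariant. For every real $\alpha_0\le\mathrm{val}$ there is a certificate with $D(p,\eta)\ge\alpha_0$ and the following properties.*

- **(C1)** *$p$ and $\eta$ are $\Gamma$-invariant.*
- **(C2)** *The sets $B$ with $\eta(B,T)>0$ for some $T$ form a laminar family.*
- **(C3)** *If $\eta(B,T)>0$ and $\gamma B=B$, then $\gamma T=T$.*
- **(C4)** *If all $f_k$ are integer-valued, then $2p$ and $2\eta$ are integral.*

*In particular, if $\mathrm{val}$ is finite, it is the maximum value of such a certificate.*

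The proof is given in Section 7. For two functions the theorem says that discrete separation is restored once parity terms are allowed.

**Corollary 5.** *Let $f$ and $-g$ be M-convex functions with bounded domains, and suppose $f\ge g$. Then $f\ge h\ge g$ for a function*
$$
h(x)=a+p\cdot x+\sum_{B\in\mathcal L}c_B\langle x(B)\rangle
$$
*with $\mathcal L$ laminar. It can be chosen invariant under all permutations of $V$ that preserve both $f$ and $g$, and in addition with half-integral coefficients if $f$ and $g$ are integer-valued.*

*Proof.* Apply Theorem 4 to $f_1=f$ and $f_2(x)=-g(-x)$, with $z=\mathbf 0$, $\alpha_0=0$, and the trivial action on $K=\{1,2\}$. For $X=(x,-y)$ we have $1-d_{B,T}(X)=\pm(\langle x(B)\rangle-\langle y(B)\rangle)$, where the sign depends only on $T$. Hence $f(x)+h_0(x)\ge g(y)+h_0(y)$ for all $x,y$, with $h_0$ of the stated form. Take $h=\min(f+h_0)-h_0$. □

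## 5 Congruences

This section determines the values that an invariant convolution can take. We begin with a fact about group actions.

**Lemma 6.** *Let $H$ be a subgroup of $\Gamma$. If $|Hw|$ is odd and $2^j$ divides $|\Gamma w|$, then $2^j$ divides the index $|\Gamma:H|$.*

*Proof.* Both $|\Gamma:H|\,|Hw|$ and $|\Gamma w|\,|\Gamma_w:H_w|$ equal $|\Gamma:H_w|$. □

**Theorem 7.** *Let $(f_k)$ be an invariant family of integer-valued M-convex functions with bounded domains, let $z$ be invariant, and let $j\ge1$. Suppose that $2^j$ divides $|O|$ for every orbit $O\subseteq K$ and divides $z(O)$ for every orbit $O\subseteq V$. If $(\square_kf_k)(z)$ is finite, it is divisible by $2^{j-1}$.*

*Proof.* Take a certificate with (C1), (C4), and $D(p,\eta)=\mathrm{val}$. We show that each of the three terms of (1), when doubled, is divisible by $2^j$.

The numbers $2\mu_k$ and $2p(u)$ are integers and are constant on orbits. This settles the first two terms.

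For the third, let $H$ be the stabilizer of an odd pair $(B,T)$. The sets $T$ and $B$ are unions of $H$-orbits, and $|T|+z(B)$ is odd. Hence there is an $H$-orbit $Hw$ of odd size with either $w\in T$, or $w\in B$ and $z(w)$ odd. In both cases $2^j$ divides $|\Gamma w|$. By Lemma 6, the orbit of $(B,T)$ has size divisible by $2^j$. The integer $2\eta$ is constant on this orbit, which proves the claim. □

M-convexity is essential. If $f$ on $\mathbf Z$ has domain $\{-1,3\}$ with $f(-1)=0$ and $f(3)=1$, then the convolution of four copies of $f$ has value 1 at the origin.

**Theorem 8.** *Fix an action of $\Gamma$ on $K$, and let $2^j$ be the largest power of two dividing all orbit sizes. Let $S$ be the set of finite values $(\square_kf_k)(\mathbf 0)$, over all finite $\Gamma$-sets $V$ and all invariant families of integer-valued M-convex functions with bounded domains. Then $S=2^{j-1}\mathbf Z$ if $j\ge1$, and $S=\mathbf Z$ if $j=0$.*

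*Proof.* One inclusion is Theorem 7. Direct sums on disjoint ground sets show that $S$ is closed under addition. Functions with domain $\{\mathbf 0\}$ show that $S$ contains all multiples of an orbit size. Hence $S$ is a subgroup of $\mathbf Z$.

Put $e=1$ if $j\ge1$, and $e=2$ if $j=0$. Let $H$ be a subgroup having an orbit $T\subseteq K$ of odd size, and put $n=e|\Gamma:H|$. By Lemma 6, $n$ is even. We show that $n/2\in S$.

Let $V$ consist of $e$ copies of $\Gamma/H$ and a fixed element $*$. For $u$ a copy of $\gamma H$, put $T_u=\gamma T$. Let $f_k$ be the convolution of

- the indicator functions of $\{\chi_u,-\chi_u,\chi_*\}$, one for each $u$ with $k\in T_u$, and
- the function with value $i$ at $-2i\chi_*$ for $i=0,\dots,n$.

This is an invariant family, and it is M-convex by Theorem 1. Since $|T_u|$ is odd, balancing the coordinate $u$ requires at least one choice of $\chi_*$, and one suffices. The total cost is half the number of such choices. Thus the value at $\mathbf 0$ is $n/2$.

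For each odd prime $\ell$ we may take for $H$ a Sylow $\ell$-subgroup, whose index is prime to $\ell$. We may also take $H=\Gamma_k$, where $|\Gamma k|$ is an odd multiple of $2^j$. The greatest common divisor of these indices is $2^j$. Hence $e2^{j-1}\in S$. □

For sets we gain a factor of two.

**Corollary 9.** *Let $(J_k)_{k\in K}$ be finite constant-parity jump systems with $J_{\gamma k}=\gamma J_k$, and let $z$ and $j$ be as in Theorem 7. Then the $\ell_1$-distance $\Delta$ from $z$ to $\sum_kJ_k$ is divisible by $2^j$.*

*Proof.* The parity of $J_k$ is constant on each orbit, all orbits on $K$ have even size, and $z(V)$ is even. So $\Delta$ is even.

Add a fixed element $*$ with $z(*)=0$. Let $f_k$ be the convolution of the indicator function of $J_k\times\{0\}$, of $\Delta$ copies of the indicator function of $\{\mathbf 0,\chi_*+\chi_u,\chi_*-\chi_u\}$ for each $u\in V$, and of the function with value $i$ at $-2i\chi_*$ for $i=0,\dots,\Delta$. Each unit correction of a coordinate costs $1/2$, so $(\square_kf_k)(z)=\Delta/2$. Apply Theorem 7. □

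## 6 Convex Relaxation and Multiplicities

We now use (C2) and (C3). Let $\bar f_k$ be the convex closure of $f_k$, and put
$$
R=\min\Big\{\sum_k\bar f_k(x_k)\ \Big|\ x_k\in\mathbf R^V,\ \sum_kx_k=\mathbf 0\Big\}.
$$

**Theorem 10.** *For given actions of $\Gamma$ on $V$ and $K$, the following are equivalent.*

(a) *For every $u\in V$, all orbits of $\Gamma_u$ on $K$ have even size.*

(b) *$(\square_kf_k)(\mathbf 0)=R$ for every invariant family of M-convex functions with bounded domains.*

*Proof.* Assume (a), and take a certificate from Theorem 4 with $z=\mathbf 0$. Suppose $\eta(B,T)>0$, and let $u\in B$ and $\gamma\in\Gamma_u$. The sets $B$ and $\gamma B$ meet and have equal size, so they coincide by (C1) and (C2). By (C3), $T$ is a union of $\Gamma_u$-orbits. Then $|T|$ is even, a contradiction. Hence $\eta=0$, and $\alpha_0\le D(p,0)\le R\le\mathrm{val}$ for every real $\alpha_0\le\mathrm{val}$.

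Conversely, let $T$ be an odd orbit of $\Gamma_u$. Let $f_k$ be the indicator function of the set of $x$ with $x(\gamma u)\in\{1,-1\}$ whenever $k\in\gamma T$, and with all other components zero. Then $R=0$, whereas $\mathrm{val}=+\infty$. □

Next let $f_1,\dots,f_r$ be M-convex functions with bounded domains. For $m\in\mathbf Z_{\ge0}^r$, let $\Psi(m,z)$ be the value at $z$ of the convolution in which $f_l$ occurs $m_l$ times. The empty convolution is the indicator function of $\{\mathbf 0\}$.

**Theorem 11.** *Suppose that $(m,z)=\sum_i\lambda_i(m^i,z^i)$ is a finite convex combination with all $\lambda_i>0$, and that every $(m^i,z^i)$ is congruent to $(m,z)$ modulo 2 in each component. Then*
$$\Psi(m,z)\le\sum_i\lambda_i\Psi(m^i,z^i).$$

*Proof.* If $m_l=0$, then all $m^i_l$ vanish and $f_l$ may be discarded. If no function remains, the claim is trivial. Otherwise let $\Gamma$ be the product of the symmetric groups permuting the copies of each $f_l$, acting trivially on $V$.

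Given a real $\alpha_0\le\Psi(m,z)$, take a certificate from Theorem 4. By (C3), each $T$ in its support consists of all copies of the functions $f_l$ with $l$ in some set $I$. The condition that $m(I)+z(B)$ is odd depends only on the parity class of $(m,z)$. So the same multipliers define a certificate for each $(m^i,z^i)$. By (1), its value is an affine function of $(m^i,z^i)$, and this value is at most $\Psi(m^i,z^i)$. Therefore $\alpha_0\le\sum_i\lambda_i\Psi(m^i,z^i)$. □

## 7 Proof of Theorem 4

### 7.1 States

A pair $(k,u)\in K\times V$ is called a *wire at $u$*, and a configuration is regarded as an integer vector indexed by the wires. A *count* at $u$ is a function
$$\rho_u(X)=\sum_k\pm x_k(u)+c$$
with fixed signs and an integer $c\equiv z(u)\pmod2$. Thus $\rho_u\equiv\sigma_u\pmod 2$. We say that $X$ is *odd at $u$* if $\sigma_u(X)$ is odd.

Fix a real number $\alpha$. A *state* is a function
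$$
E(X)=F(X)+\sum_{u\in V}\big(q_u^+\delta_u(X)^++q_u^-\delta_u(X)^-\big)
$$
with the following properties.

- $F$ is a constant plus a direct sum, over $k\in K$, of M-convex functions with bounded domains. Configurations are now the points of $\operatorname{dom}F$.
- Each $\delta_u$ is a count at $u$ or is $\langle\sigma_u\rangle$, and $q_u^++q_u^-\ge0$.
- $F(\gamma X)=F(X)$, $\delta_{\gamma u}(\gamma X)=\delta_u(X)$, and $q^\pm$ are constant on orbits.
- $\min E=\alpha$.

The summand indexed by $u$ is the *penalty* at $u$. When $\delta_u=\langle\sigma_u\rangle$, we take $q_u^-=0$ and call $\tau_u=q_u^+$ the *price* of $u$.

A configuration is *tight* if $E(X)=\alpha$. If $E$ is decreased and remains at least $\alpha$, tight configurations remain tight.

A state is *integral* if the coefficients $q_u^\pm$ and the finite values of $F$ are integers and
$$
F(X)\equiv c_0+\sum_uc_u\sigma_u(X)\pmod2\tag{2}
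$$
for some integers $c_0$ and $c_u$, with $c_u$ constant on orbits.

By Theorem 1 and Lemma 2, the function
$$G(\delta)=\min\{E(X)\mid\delta_u(X)=\delta(u)\text{ for all }u\}$$
is M-convex. This does not use invariance, and it remains true if a penalty is deleted.

Suppose that the penalty at $u$ is $\tau\langle\sigma_u\rangle$ and that $\rho$ is a count at $u$. Put $\Phi(m)=\min\{E(X)\mid\rho(X)=m\}$. Apply Lemma 3, with $A=\{u\}$, to the function $G$ formed with $\delta_u=\rho$ and no penalty at $u$. For $a<b$ in $\operatorname{dom}\Phi$ this gives
$$
\Phi(a)+\Phi(b)\ge\Phi(a+r)+\Phi(b-r)\quad\text{for some }r\in\{1,2\}.\tag{3}
$$

### 7.2 Lowering the penalties

Let $O\subseteq V$ be an orbit, with coefficients $q^\pm$. To *lower $q^-$* is to decrease it continuously until either $q^++q^-=0$ or some tight configuration has $\delta_u<0$ for some $u\in O$. Lowering $q^+$ is defined in the same way, with $\delta_u>0$. Since there are finitely many configurations, the result is a state.

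**Lemma 12.** *Lowering preserves integrality.*

*Proof.* By symmetry, consider $q^-$. We may assume that it decreased strictly and that $q^++q^->0$ at the end. Put $N=\sum_{u\in O}\delta_u^-$. The configurations that were tight at the start have $N=0$, and some configuration that is tight at the end has $N>0$.

By (M-EXC), any two minimizers of the final $G$ are joined by a sequence of minimizers with consecutive $\ell_1$-distance two. Hence there are tight $X,Y$ with $N(X)=0<N(Y)$ and $\|\delta(X)-\delta(Y)\|_1=2$.

If $N(Y)=1$, then $0=E(Y)-E(X)\in q^-+\mathbf Z$. If $N(Y)=2$, then $\delta(Y)=\delta(X)-\chi_u-\chi_v$ for some $u,v\in O$, possibly equal, with $\delta_u(X)=\delta_v(X)=0$. Thus $2q^-=F(X)-F(Y)$, which is even by (2) because $c_u=c_v$. □

The next lemma replaces counts by parities.

**Lemma 13.** *Suppose that $\delta_u=\rho_u$ is a count for $u\in O$. Put $p=(q^+-q^-)/2$ and $\tau=(q^++q^-)/2$. Assume that either $\tau=0$, or each $\rho_u$ with $u\in O$ takes both signs on tight configurations. Replace $F$ by $F+p\sum_{u\in O}\rho_u$, and the penalty at each $u\in O$ by $\tau\langle\sigma_u\rangle$.*

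*The result is a state $E'\le E$, and it is integral if $E$ is. If $\tau>0$, each $\rho_u$ with $u\in O$ takes both values $1$ and $-1$ on tight configurations.*

*Proof.* The old penalty at $u\in O$ is $p\rho_u+\tau|\rho_u|$, so the case $\tau=0$ is immediate. Let $\tau>0$. We replace $|\rho_u|$ by $\langle\rho_u\rangle$ for one $u$ at a time, and show that the minimum remains $\alpha$.

Let $\Phi$ be the function in (3) for $\rho_u$, formed after the replacement at $u$. We have $\Phi\ge\alpha$ on $\{-1,0,1\}$, where nothing has changed. Also $\Phi\le\alpha$ at some negative integer and at some positive integer.

Suppose that $\min\Phi<\alpha$, and take a minimizer $b$ with $|b|$ least. By symmetry let $b\ge2$. Let $a$ be the largest negative integer with $\Phi(a)\le\alpha$. In (3) we have $\Phi(b-r)>\Phi(b)$, and hence $\Phi(a+r)<\alpha$. Since $a+r\le1$, this forces $a+r<0$, contrary to the choice of $a$. Thus $E'$ is a state.

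A configuration that is tight for $E$ is tight for $E'$, so it satisfies $|\rho_u|=\langle\rho_u\rangle$. This proves the last assertion.

For integrality it suffices to show $q^+\equiv q^-\pmod2$, since then $p$ and $\tau$ are integers and (2) persists. Take $X,Y$ tight for $E$ with $\rho_u(X)=-1$ and $\rho_u(Y)=1$. Let $G^\circ$ be the function $G$ of $E$ with the penalty at $u$ deleted. Then
$$G^\circ(\delta(X))+G^\circ(\delta(Y))=2\alpha-2\tau.$$
Apply (M-EXC) to $G^\circ$ with $s=\chi_u$. If $t\ne\chi_u$, both new points have $u$-component zero, so their values are at least $\alpha$. This is impossible, and hence $t=\chi_u$.

It follows that $\delta(X)+2\chi_u$ minimizes $G$. Let $X'$ be a corresponding tight configuration. Then $F(X)+q^-=F(X')+q^+$, and $F(X)\equiv F(X')\pmod 2$ by (2). □

### 7.3 Binary states

A state is *binary* if $\operatorname{dom}F\subseteq\{0,1\}^{K\times V}$ and $\delta_u=\langle\sigma_u\rangle$ for all $u$. The *pattern* of $X$ at $u$ is $\{k\mid x_k(u)=1\}$. An element $u$ is *ambiguous* if two tight configurations are odd at $u$ and have different patterns there. A binary state is *saturated* if every element of positive price is ambiguous.

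**Lemma 14.** *A binary state can be made saturated by changing the prices and adding to $F$ terms $\eta_u(1-d_{\{u\},T_u})$, for $u$ in an invariant subset of $V$. Here $(\{u\},T_u)$ is an odd pair, $T_{\gamma u}=\gamma T_u$, and $\eta_{\gamma u}=\eta_u\ge0$. If the given state is integral, so are the new state and the numbers $\eta_u$.*

*Proof.* We treat the orbits $O$ in turn. Tight configurations will remain tight, so ambiguous elements remain ambiguous.

First lower the price $\tau$ on $O$. Suppose that it is still positive and that the elements of $O$ are not ambiguous. For $u\in O$, the tight configurations that are odd at $u$ then exist and share one pattern $T_u$. The pair $(\{u\},T_u)$ is odd, and $T_{\gamma u}=\gamma T_u$ by uniqueness. The function $\rho_u=d_{\{u\},T_u}-1$ is a count with values at least $-1$.

We claim that $\rho_u\in\{-1,0\}$ on tight configurations. The corresponding function $\Phi$ is minimized at $-1$. It is not minimized at $1$, because $u$ is not ambiguous. If $b\ge2$ were its least positive minimizer, then (3) with $a=-1$ would make $b-1$ or $1$ a minimizer. This proves the claim.

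Consequently, replacing the penalty at each $u\in O$ by $\tau|\rho_u|$ gives a state with the same tight configurations. Keep $q^-=\tau$, lower $q^+$, and apply Lemma 13. Then $p\le0$, and the term added to $F$ is $(-p)\sum_{u\in O}(1-d_{\{u\},T_u})$. If the new price is positive, $\rho_u$ takes both values $\pm1$ on tight configurations, so $u$ is ambiguous. Integrality follows from Lemmas 12 and 13. □

### 7.4 Merging along an odd cycle

In this subsection $E$ is a saturated binary state whose largest price $\tau$ is positive, and $U=\{u\mid\tau_u=\tau\}$. We write $X\oplus P$ for the result of flipping the wires in $P$.

**Lemma 15.** *There are distinct elements $u_0,\dots,u_{n-1}$ of $U$ with $n\ge2$, distinct wires $a_i$ at $u_{i-1}$ and $b_i$ at $u_i$ (for $i=1,\dots,n$, with $u_n=u_0$), and configurations $X_0,\dots,X_n$ with $X_i=X_{i-1}\oplus\{a_i,b_i\}$, having the following properties. Let $P$ be the set of these $2n$ wires, and put $\bar X=X\oplus P$.*

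(a) *$X_i$ and $\bar X_i$ are tight. Among $u_0,\dots,u_{n-1}$, they are odd exactly at $u_i$.*

(b) *If $Y\in\{X_{i-1},\bar X_{i-1}\}$, $c\in P\setminus\{a_i\}$, and $F(Y\oplus\{a_i,c\})\le F(Y)$, then $c=b_i$.*

*Proof.* Among all pairs of tight configurations that show some element of $U$ to be ambiguous, choose one differing in the fewest wires. Call the pair $X_0,\bar X_0$, the element $u_0$, and the set of differing wires $P$. Put $Q=\{X_0\oplus P'\mid P'\subseteq P\}$. Minimality gives:

(∗) Two tight members of $Q$ that are odd at the same element of $U$, with different patterns there, differ in all of $P$.

Suppose that $X_{i-1}$ and $\bar X_{i-1}$ are tight and odd at $u_{i-1}\in U$, and that $P$ has a wire at $u_{i-1}$. The number of such wires is even, so we may choose one, $a_i$, different from $b_{i-1}$. Apply (M-EXC) to the summand of $F$ containing $a_i$. We obtain a wire $b_i\in P$, at an element $u_i\ne u_{i-1}$, such that $X_i=X_{i-1}\oplus\{a_i,b_i\}$ satisfies
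$$
F(X_i)+F(\bar X_i)\le F(X_{i-1})+F(\bar X_{i-1}).
$$
In each of the two configurations, the penalty falls by $\tau$ at $u_{i-1}$ and rises by at most $\tau$ at $u_i$. Since $E\ge\alpha$, both are tight and the rise is exactly $\tau$. So $u_i\in U$, and both are odd at $u_i$.

Continue until the first repetition $u_l=u_i$, where $l\ge i+2$. The wires $a_{i+1},b_{i+1},\dots,a_l,b_l$ are distinct, except possibly for $b_l=a_{i+1}$. In that case $X_l$ and $\bar X_i$ have different patterns at $u_i$, so $X_l=X_i$ by (∗). This is impossible, because $b_{i+1}$ was flipped exactly once.

Thus all these wires are distinct, and $X_l$ and $X_i$ have different patterns at $u_i$. By (∗), the wires make up $P$. Renumber so that the cycle starts at index 0. Passing between two of the $X_i$ changes the parities only at the two corresponding elements, and flipping $P$ changes none. This gives (a).

For (b), let $c$ be at $u_l$, and put $Y'=Y\oplus\{a_i,c\}$. Then $Y'$ has the same total penalty as $Y$, so it is tight, and it is odd at $u_l$. Its pattern at $u_l$ differs from that of $X_l$ or from that of $\bar X_l$. By (∗), $Y'\in\{X_l,\bar X_l\}$. These two configurations differ from $Y$ in a union of pairs $\{a_h,b_h\}$, so $c=b_i$. □

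Put $Z=\{u_0,\dots,u_{n-1}\}$. For a partition $\mathcal B$ of $V$ whose nonsingleton blocks lie in $U$, define
$$
E_{\mathcal B}=F+\sum_{B\in\mathcal B}\tau_B\langle\sigma_B\rangle,\tag{4}
$$
where $\tau_B$ is the common price on $B$. Note that $E_{\mathcal B}\le E$.

**Lemma 16.** *Let $\mathcal B'$ be obtained from $\mathcal B$ by uniting all blocks that meet $Z$. If $E_{\mathcal B}\ge\alpha$, then $E_{\mathcal B'}\ge\alpha$.*

*Proof.* Let $B$ be the new block, and call the blocks of $\mathcal B$ inside $B$ its *parts*. Since $E_{\mathcal B}(X_i)=E(X_i)$, no part contains two elements at which $X_i$ is odd. Every part contains some $u_i$. Hence, within $B$, the configurations $X_i$ and $\bar X_i$ are odd exactly at $u_i$.

Let $W=K\times B$, and let $\nu(X)$ be the number of wires outside $P$ at which $X$ differs from $X_0$. For $\varepsilon>0$ put
$$
h(\xi)=\min\{E_{\mathcal B'}(X)+\varepsilon\nu(X)\mid X|_W=\xi\}.
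$$
The function $h$ has the exchange property of Lemma 3. Indeed, $\nu$ is affine on $\operatorname{dom}F$, and the penalty of each block other than $B$ becomes affine after parity reduction of its wires.

Take $Y\in\{X_{i-1},\bar X_{i-1}\}$ and put $\zeta=Y|_W$, so that $h(\zeta)\le\alpha$. Let $\zeta'$ arise from $\zeta$ by flipping $a_i$ and at most one other wire. We claim that
$$
h(\zeta')\ge\alpha,\quad\text{with equality only if }\zeta'=\zeta\oplus\{a_i,b_i\}.\tag{5}
$$
Any configuration $X$ extending $\zeta'$ is odd at no more than one element of $B$. So $E_{\mathcal B'}(X)=E_{\mathcal B}(X)\ge\alpha$, which gives the inequality. Equality requires $\nu(X)=0$ and $E_{\mathcal B}(X)=\alpha$ for some such $X$. Since $\operatorname{dom}F$ has constant parity, we then have $X=Y\oplus\{a_i,c\}$ with $c\in P\setminus\{a_i\}$. The penalties of $X$ and $Y$ in (4) agree, so $F(X)=F(Y)$. Lemma 15(b) now proves (5).

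Let $\omega$ minimize $h$, and fix $i$. Choose $Y\in\{X_{i-1},\bar X_{i-1}\}$ so that $\zeta$ differs from $\omega$ at $a_i$. The exchange property gives
$$h(\zeta)+h(\omega)\ge h(\zeta')+h(\omega'),$$
where $\zeta'$ is as above and $\omega'$ arises from $\omega$ by the same flips. By (5) and the minimality of $\omega$, equality holds and the flipped wires are $a_i,b_i$. Thus flipping any one pair $\{a_i,b_i\}$ takes minimizers of $h$ to minimizers.

Flipping the pairs with indices $1,\dots,i$ changes the parities at $u_0$ and $u_i$ only. Hence there is a minimizer for which $\sigma_C$ is even on every part $C$ not containing $u_0$. On its extensions, $E_{\mathcal B'}=E_{\mathcal B}\ge\alpha$. Therefore $E_{\mathcal B'}+\varepsilon\nu\ge\alpha$ everywhere. Let $\varepsilon\to0$. □

### 7.5 Completion of the proof

Consider a state with $\delta_u=\langle\sigma_u\rangle$ for all $u$. Let $\mathcal B$ be an invariant partition with prices constant on its blocks, such that the function (4) is at least $\alpha$. The *quotient* has ground set $\mathcal B$, target vector $(z(B))_{B\in\mathcal B}$, prices $\tau_B$, and
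$$
F'(Y)=\min\{F(X)\mid\langle x_k(B)\rangle=y_k(B)\text{ for all }k\in K,\ B\in\mathcal B\}.
$$
By Lemma 2 it is a binary state. It is integral if the given state is integral and the numbers $c_u$ in (2) are congruent modulo 2 on each block.

An odd pair $(B',T)$ of the quotient lifts to the odd pair $(\bigcup B',T)$. The function $d$ of the lifted pair at $X$ equals that of $(B',T)$ at the image of $X$. Lifting preserves (C1)–(C3).

**Lemma 17.** *For every binary state there is $\eta\ge0$ satisfying (C1)–(C3) such that*
$$F+\sum_{(B,T)}\eta(B,T)(1-d_{B,T})\ge\alpha.$$
*If the state is integral, $\eta$ can be chosen integral.*

*Proof.* We use induction on $|V|$. Saturate the state by Lemma 14. The odd pairs introduced have singleton first components and satisfy (C1) and (C3). If all prices are now zero, we are done.

Otherwise take a cycle from Lemma 15. Each of its images under $\Gamma$ also satisfies Lemma 15, for the same state. Starting from the partition into singletons, apply Lemma 16 to the sets $\gamma Z$ one after another. The result is an invariant partition $\mathcal B$ with $E_{\mathcal B}\ge\alpha$ and $|\mathcal B|<|V|$.

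By Lemma 15(a), $F(X_i)=F(X_{i-1})$. In the integral case, (2) therefore gives $c_{u_i}\equiv c_{u_{i-1}}\pmod2$, so the quotient is integral.

Apply the induction hypothesis to the quotient, lift its multipliers, and add those from Lemma 14. The required inequality holds because $F(X)\ge F'(Y)$ when $Y$ is the image of $X$. Adding singletons does not affect laminarity. □

*Proof of Theorem 4.* In the integer-valued case, first multiply all $f_k$ and $\alpha_0$ by 2. For a sufficiently large integer $\tau$, the function
$$
E(X)=\sum_kf_k(x_k)+\tau\sum_u|\sigma_u(X)|
$$
is at least $\alpha_0$. It is a state with $\alpha=\min E$. In the integer-valued case it is integral, with $c_0=c_u=0$.

For each orbit in turn, lower $q^-$, lower $q^+$, and apply Lemma 13. This gives a state
$$
\sum_kf_k(x_k)+\sum_up(u)\sigma_u(X)+\sum_u\tau_u\langle\sigma_u(X)\rangle
$$
with $p$ invariant. Its quotient by the partition into singletons is binary. Apply Lemma 17 to this quotient and lift the multipliers. We obtain a certificate satisfying (C1)–(C3) with $D(p,\eta)\ge\alpha\ge\alpha_0$.

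In the integer-valued case all these states are integral, and so are $p$ and $\eta$. Dividing by 2 gives (C4). □
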